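\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Circ}{Circ}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\newcommand{\ii}{{\bf i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\lsym}{\mathscr{L}}
\newcommand{\msym}{\mathscr{M}}
\newcommand{\nsym}{\mathscr{N}}
\newcommand{\gsym}{\mathscr{G}}
\newcommand{\esym}{\mathscr{E}}
\newcommand{\ssym}{\mathscr{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
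\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\title{A short spectral analysis of Hermitian block Toeplitz Schur complements, with an application to a staggered DG approximation of channel flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral analysis by Mazza, Semplice, Serra Capizzano and Travaglia of a staggered Discontinuous Galerkin scheme for the incompressible Navier-Stokes equations rests on two theorems about Toeplitz matrices with integrable rectangular symbols. The singular values of $T_n(f)T_n(g)$ are distributed as $fg$. If $g$ is Hermitian positive definite almost everywhere, the eigenvalues and singular values of $T_n(f)T_n(g)^{-1}T_n(f^*)$ are distributed as $fg^{-1}f^*$. Both are proved here, with no additional hypothesis, from Fej\'er's theorem and Sylvester's law of inertia. Neither the Generalized Locally Toeplitz theory nor any Szeg\H{o}-type theorem is assumed. For a channel of constant width and degrees $n_x=1$, $n_y=3$, the symbols of the Schur complement and of the coefficient matrix follow, with corrections of Frobenius norm $o(\sqrt n)$ allowed. In the same setting, without boundary corrections, the circulant-preconditioned Schur complement is shown to have a bounded number of outliers.
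\end{abstract}

\textbf{MSC (2020)} 15B05, 15A18, 65F08, 65N30

\textbf{Keywords} block Toeplitz matrices, Schur complement, inertia, spectral distribution, staggered Discontinuous Galerkin methods, circulant preconditioning

\section{Introduction}

Semi-implicit schemes for incompressible flows require the solution of a saddle point system at every time step, and the design of a preconditioner depends on the spectrum of the pressure Schur complement. For flows in long pipes, Mazza, Semplice, Serra Capizzano and Travaglia \cite{MSST} described this spectrum for a Discontinuous Galerkin (DG) method on staggered grids. Velocity and pressure have different numbers of unknowns per cell, so the off-diagonal blocks are Toeplitz matrices with rectangular symbols. The two distribution theorems introduced in \cite{MSST} to handle them are
\begin{align}
\{T_n(f)T_n(g)\}_n&\sim_\sigma fg, \label{eq:product}\\
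\{T_n(f)T_n(g)^{-1}T_n(f^*)\}_n&\sim_{\sigma,\lambda} fg^{-1}f^*. \label{eq:main}
\end{align}
Here $f,g$ are integrable matrix-valued functions of compatible sizes, and in \eqref{eq:main} $g$ is Hermitian positive definite almost everywhere (a.e.). These are Theorems 14 and 16 of \cite{MSST}. The second is the central one, since it gives the symbol of the Schur complement. Its difficulty is that none of the three factors need be bounded in norm, and $fg^{-1}f^*$ need not be integrable.

The earlier proofs known to us use the algebra of block Generalized Locally Toeplitz (GLT) sequences \cite{blockGLT,GS}. In \cite{MSST} the symbols are padded with zeros so that this algebra applies. This improved on a technique based on cutting matrices \cite{DNS}. Barbarino, Garoni, Mazza and Serra-Capizzano \cite{rectGLT} then built a theory of rectangular GLT sequences on top of the square one, and it contains \eqref{eq:product} and \eqref{eq:main} as special cases. These deductions are brief because the difficulty has been dealt with beforehand, in constructing the algebra through approximating classes of sequences and proving that it is closed under products and pseudo-inversion.

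In this note we give a direct proof that needs none of that apparatus. The number of eigenvalues of $T_n(f)T_n(g)^{-1}T_n(f^*)$ larger than $t$ equals the number of negative eigenvalues of
\[
\begin{bmatrix}T_n(g)&T_n(f^*)\\ T_n(f)&tI\end{bmatrix},
\qquad\text{which is a reordering of}\qquad
T_n\left(\begin{bmatrix}g&f^*\\ f&tI\end{bmatrix}\right).
\]
The products and the inverse have disappeared, and it remains to find the signature of one Hermitian Toeplitz matrix with an integrable symbol. The signature is a derivative of the trace norm, and the limit of the trace norm comes from Fej\'er's theorem. The whole argument consists of Lemmas \ref{lem:norm} and \ref{lem:sig} and Theorem \ref{th:schur}. Relations \eqref{eq:product} and \eqref{eq:main} follow by substitution.

The individual ideas have precedents. Additivity of inertia for Schur complements is due to Haynsworth \cite{Haynsworth}. It appears, without the shift $t$, in \cite[\S4.3]{MSST}, where it gives the signature of the coefficient matrix. Studying $T_n(g)^{-1}T_n(f)$ through the pencil $T_n(f-tg)$ is a standard device in Toeplitz preconditioning, for which see \cite{MT,Serra98}. Rewriting a product as a Schur complement is the linearization trick of random matrix theory \cite{Anderson,HT}. The two lemmas are instances of known Szeg\H{o}-type formulas (see \cite{Tilli}, and \cite{BGM} for unbounded test functions), and the upper bound in Lemma \ref{lem:norm} is a classical norm inequality \cite{Avram,ST}. Our contribution is to combine these ideas into a short and complete proof.

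We recall the matrices of the scheme in \S\ref{sec:discr}. The proofs of \eqref{eq:product} and \eqref{eq:main} are in \S\ref{sec:prelim}, which can be read on its own. In \S\ref{sec:spectr} we deduce the symbols of the Schur complement and of the coefficient matrix, and in \S\ref{sec:prec} we treat the circulant preconditioner.

\section{Discretization}\label{sec:discr}

We take the matrices from \cite[\S4.1]{MSST}. They describe a two-dimensional channel of constant width $d$, with polynomial degrees $n_x=1$ and $n_y=3$. There are $n$ pressure cells with two unknowns each, and $n+1$ velocity cells with four unknowns each. The width $d$, the viscosity $\mu$, the density $\rho$ and the ratio $c=\dt/\dx$ are fixed positive numbers, and $\dx$ is proportional to $1/n$. Put
\[
X=\begin{bmatrix}\frac12&-\frac1{16}\\[2pt]-\frac1{16}&\frac12\end{bmatrix},
\qquad
g_0=\begin{bmatrix}3&3&1&1\\1&1&3&3\end{bmatrix}^T .
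\]
The Laplacian, mass, gradient and penalty terms are generated by
\begin{align*}
\lsym(\theta)&=\tfrac{27}{70}d\mu c\,(2-2\cos\theta)\,I_2\otimes X,
&\msym&=\tfrac9{70}d\rho\begin{bmatrix}2&1\\1&2\end{bmatrix}\otimes X,\\
\gsym(\theta)&=\tfrac3{64}d\,(1-e^{\ii\theta})\,g_0,
&\esym(\theta)&=d\begin{bmatrix}-1&e^{\ii\theta}\\e^{-\ii\theta}&-1\end{bmatrix}.
\end{align*}
Before the boundary conditions are inserted, the coefficient matrix with its pressure columns divided by $\dt$, and the corresponding Schur complement, are
\begin{equation}\label{eq:matrices}
\mathcal A_n=\begin{bmatrix}N_{n+1}&\Gamma_n\\ \Gamma_n^*&T_n(\esym/c)\end{bmatrix},
\qquad
\frac1{\dt}S_n=T_n(\esym/c)-\Gamma_n^*N_{n+1}^{-1}\Gamma_n .
\end{equation}
Here $T_n(\cdot)$ is as in Definition \ref{def:T}, the matrix $\Gamma_n$ consists of the first $2n$ columns of $T_{n+1}(\gsym)$, and
\begin{equation}\label{eq:N}
N_{n+1}=T_{n+1}(\lsym+\dx\,\msym)+K_{n+1},
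\end{equation}
where $K_{n+1}$ is real symmetric with spectral norm $O(\dx^2)$.

\section{Preliminaries and spectral tools}\label{sec:prelim}

Subsection \ref{sub:T} fixes the notation. Subsection \ref{sub:sig} computes the asymptotic signature of a Toeplitz matrix, and Subsection \ref{sub:tools} deduces the distribution theorems.

\subsection{Block Toeplitz matrices}\label{sub:T}

All symbols are defined on $[-\pi,\pi]$, and $\av{\varphi}=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)\,\mathrm d\theta$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms of a matrix. On symbols, norms and matrix functions act pointwise. The \emph{signature} of a Hermitian matrix is $\sig H=\sum_j\sgn\lambda_j(H)$, with $\sgn0=0$.

\begin{definition}\label{def:T}
For an integrable $p\times q$ symbol $f$, set $\hat f_k=\av{fe^{-\ii k\theta}}$ and $T_n(f)=[\hat f_{j-k}]_{j,k=1}^n$. We write $A_n\approx T_n(f)$ if $\|A_n-T_n(f)\|_1=o(n)$.
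\end{definition}

\begin{definition}\label{def:distr}
Let $A_n$ have order $d_n\to\infty$, and let $\kappa$ be a measurable $q\times q$ symbol. We write $\{A_n\}_n\sim_\lambda\kappa$ if
\[
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\lambda_j(A_n))=\frac1q\sum_{j=1}^q\av{F(\lambda_j(\kappa))}
\]
for all continuous compactly supported $F$ on $\mathbb C$. The relation $\sim_\sigma$ is defined in the same way with singular values. In that case $A_n$ and $\kappa$ may be rectangular, and $d_n$ and $q$ denote their smaller dimensions.
\end{definition}

Three properties are read off from Definition \ref{def:T}.
\begin{itemize}
\item[\textbf{T1}] $T_n$ is linear, $T_n(I)=I$ and $T_n(f^*)=T_n(f)^*$. For square $f$, $\tr T_n(f)=n\av{\tr f}$.
\item[\textbf{T2}] If $f$ is positive semidefinite (definite) a.e., then $T_n(f)$ is positive semidefinite (definite). Indeed, $x^*T_n(f)x=\av{v^*fv}$ with $v(\theta)=\sum_kx_ke^{\ii k\theta}$, and $v\ne0$ a.e.\ if $x\ne0$.
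\item[\textbf{T3}] The block matrix $[T_n(f_{ab})]_{a,b=1}^2$ becomes $T_n([f_{ab}]_{a,b=1}^2)$ when rows and columns are listed by $(j,a)$ instead of $(a,j)$, where $j=1,\dots,n$. Indeed, in both matrices the block with row indices $a,j$ and column indices $b,k$ is the $(j-k)$-th Fourier coefficient of $f_{ab}$. If $f_{11}$ and $f_{22}$ are square, the reordering is a permutation similarity, as in \cite[Theorem 17]{MSST}.
\end{itemize}
We use two textbook theorems.
\begin{itemize}
\item \emph{Fej\'er's theorem} \cite[Chapter I]{Katznelson}. If $h$ is integrable, then $h^{(n)}=\sum_{|k|<n}(1-\frac{|k|}n)\hat h_ke^{\ii k\theta}$ converges to $h$ in $L^1$.
\item \emph{Sylvester's law of inertia} \cite[Chapter 4]{HJ}. If $H$ is Hermitian and $V$ is invertible, then $\sig(VHV^*)=\sig H$.
\end{itemize}

\subsection{Trace norm and signature}\label{sub:sig}

\begin{lemma}\label{lem:norm}
If $h$ is an integrable Hermitian symbol, then $\frac1n\|T_n(h)\|_1\to\av{\|h\|_1}$.
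\end{lemma}
\begin{proof}
Split $h=h_+-h_-$ into its positive and negative parts. By \textbf{T1} and \textbf{T2},
\[
\|T_n(h)\|_1\le\tr T_n(h_+)+\tr T_n(h_-)=n\av{\|h\|_1}.
\]
For the lower bound let $w=\sgn h$. Since $-I\le w\le I$, \textbf{T2} gives $\|T_n(w)\|\le1$. Hence
\[
\frac1n\|T_n(h)\|_1\ge\frac1n\tr\big(T_n(h)T_n(w)\big)
=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\tr(\hat h_k\hat w_{-k})
=\av{\tr(h^{(n)}w)}.
\]
As $w$ is bounded, Fej\'er's theorem shows that the last term tends to $\av{\tr(hw)}=\av{\|h\|_1}$.
\end{proof}

\begin{lemma}\label{lem:sig}
Let $h$ be an integrable Hermitian symbol, invertible a.e., and let $H_n\approx T_n(h)$ be Hermitian. Then $\frac1n\sig H_n\to\av{\sig h}$.
\end{lemma}
\begin{proof}
For every real $t$, Lemma \ref{lem:norm} gives $\frac1n\|H_n+tI\|_1\to\phi(t):=\av{\|h+tI\|_1}$. Summing the inequality $|x+t|-|x|\ge t\sgn x$ over the eigenvalues $x$ of $H_n$, we get
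\[
\|H_n+tI\|_1-\|H_n\|_1\ge t\sig H_n .
\]
So each limit point $\ell$ of the bounded sequence $\frac1n\sig H_n$ satisfies $\phi(t)-\phi(0)\ge t\ell$ for all real $t$. The quotient $(\|h+tI\|_1-\|h\|_1)/t$ is bounded in modulus by the order of $h$, and as $t\to0$ it tends to $\sig h$ wherever $h$ is invertible. By dominated convergence, $\phi'(0)$ exists and equals $\av{\sig h}$. Letting $t\to0$ from both sides gives $\ell=\phi'(0)$.
\end{proof}

\subsection{The distribution theorems}\label{sub:tools}

The next theorem allows an indefinite pivot and small perturbations of the blocks, at no cost in the proof. The former will give \eqref{eq:product}, and the latter will absorb the mass matrix and the staggering.

\begin{theorem}\label{th:schur}
Let $\fa,\fb,\fc$ be integrable symbols of sizes $s\times s$, $q\times s$, $q\times q$, with $\fa,\fc$ Hermitian and $\fa$ invertible a.e. Let $A_n\approx T_n(\fa)$, $B_n\approx T_n(\fb)$, $C_n\approx T_n(\fc)$, with $A_n,C_n$ Hermitian and $A_n$ invertible for large $n$. Put
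\[
\Sigma_n=C_n-B_nA_n^{-1}B_n^*,\qquad \kappa=\fc-\fb\fa^{-1}\fb^* .
\]
Then $\{\Sigma_n\}_n\sim_\lambda\kappa$ and $\{\Sigma_n\}_n\sim_\sigma\kappa$.
\end{theorem}
\begin{proof}
For real $t$ we have
\[
\begin{bmatrix}A_n&B_n^*\\B_n&C_n-tI\end{bmatrix}
=V\begin{bmatrix}A_n&0\\0&\Sigma_n-tI\end{bmatrix}V^*,
\qquad V=\begin{bmatrix}I&0\\B_nA_n^{-1}&I\end{bmatrix},
\]
and the same factorization holds a.e.\ for the symbols. By Sylvester's law,
\begin{equation}\label{eq:inertia}
\sig(\Sigma_n-tI)=\sig\begin{bmatrix}A_n&B_n^*\\B_n&C_n-tI\end{bmatrix}-\sig A_n,
\qquad
\sig(\kappa-tI)=\sig\begin{bmatrix}\fa&\fb^*\\\fb&\fc-tI\end{bmatrix}-\sig\fa .
\end{equation}
Consider the probability measures on $\mathbb R$
\[
\nu_n(J)=\frac{\#\{j:\lambda_j(\Sigma_n)\in J\}}{qn},
\qquad
\nu(J)=\frac{\av{\#\{j:\lambda_j(\kappa)\in J\}}}{q},
\]
and take $t$ outside the countable set of all their atoms. Then $\kappa-tI$ is invertible a.e., and by the factorization so is the block symbol in \eqref{eq:inertia}. Lemma \ref{lem:sig} therefore applies to $A_n$ and, after the reordering \textbf{T3}, to the block matrix in \eqref{eq:inertia}. Subtracting the two limits, we obtain
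\[
1-2\nu_n((-\infty,t])=\frac{\sig(\Sigma_n-tI)}{qn}\longrightarrow\frac{\av{\sig(\kappa-tI)}}q=1-2\nu((-\infty,t]).
\]
A continuous compactly supported $F$ on $\mathbb R$ is a uniform limit of step functions that jump only at such points $t$. Hence $\int F\,\mathrm d\nu_n\to\int F\,\mathrm d\nu$, which is the claim for eigenvalues. The test function $F(|x|)$ gives the claim for singular values.
\end{proof}

We now obtain Theorems 16 and 14 of \cite{MSST}. Integrability is the standing assumption under which $T_n$ is defined there. The restriction $q<s$ made there is not needed.

\begin{theorem}\label{th:main}
Let $f$ and $g$ be integrable symbols of sizes $q\times s$ and $s\times s$, with $g$ Hermitian positive definite a.e. Then $\{T_n(f)T_n(g)^{-1}T_n(f^*)\}_n\sim_{\sigma,\lambda}fg^{-1}f^*$.
\end{theorem}
\begin{proof}
The matrix $T_n(g)$ is invertible by \textbf{T2}. Apply Theorem \ref{th:schur} to the Toeplitz matrices generated by $\fa=-g$, $\fb=f$, $\fc=0$.
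\end{proof}

\begin{theorem}\label{th:product}
Let $f$ and $g$ be integrable symbols of sizes $p\times s$ and $s\times q$. Then $\{T_n(f)T_n(g)\}_n\sim_\sigma fg$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:schur} to the Toeplitz matrices generated by
\[
\fa=-\begin{bmatrix}0&I_s\\I_s&0\end{bmatrix},\qquad
\fb=\begin{bmatrix}f&0\\0&g^*\end{bmatrix},\qquad \fc=0 .
\]
With $P_n=T_n(f)T_n(g)$, and up to the reordering \textbf{T3},
\[
\Sigma_n=\begin{bmatrix}0&P_n\\P_n^*&0\end{bmatrix},\qquad
\kappa=\begin{bmatrix}0&fg\\(fg)^*&0\end{bmatrix}.
\]
The singular values of $\Sigma_n$ are those of $P_n$, each taken twice, and $|p-q|n$ zeros. Those of $\kappa$ are those of $fg$, each taken twice, and $|p-q|$ zeros. The added zeros contribute equally to the two sides of the relation $\{\Sigma_n\}_n\sim_\sigma\kappa$, and cancelling them proves the claim.
\end{proof}

This completes the proof of \eqref{eq:product} and \eqref{eq:main}.

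\begin{remark}\label{rem:tilli}
With $A_n=I$ and $B_n=0$, Theorem \ref{th:schur} says that Hermitian matrices $C_n\approx T_n(\fc)$ are distributed as $\fc$. The Hermitian block Szeg\H{o} theorem of Tilli \cite{Tilli} is thus a consequence of the argument.
\end{remark}

For the application we also need to allow non-Hermitian corrections. The following is a special case of a theorem of Barbarino and Serra-Capizzano \cite{BS}. We include a proof, by an argument that goes back to Kahan \cite{Kahan}.

\begin{corollary}\label{cor:pert}
In the setting of Theorem \ref{th:schur}, if $\|Z_n\|_F=o(\sqrt n)$, then $\{\Sigma_n+Z_n\}_n\sim_\lambda\kappa$.
\end{corollary}
\begin{proof}
Take a Schur form $\Sigma_n+Z_n=U(\Lambda+R)U^*$, with $U$ unitary, $\Lambda$ diagonal and $R$ strictly upper triangular. Comparing skew-Hermitian parts gives
\[
\|\im\Lambda\|_F^2+\tfrac12\|R\|_F^2=\|\tfrac12(Z_n-Z_n^*)\|_F^2=o(n).
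\]
So the Hermitian matrix $U(\re\Lambda)U^*-\Sigma_n=Z_n-U(\ii\im\Lambda+R)U^*$ has Frobenius norm $o(\sqrt n)$, and hence trace norm $o(n)$. Adding it to $C_n$ in Theorem \ref{th:schur} shows that $\{\re\Lambda\}_n\sim_\lambda\kappa$. For each $\varepsilon>0$, only $o(n)$ entries of $\im\Lambda$ exceed $\varepsilon$ in modulus. Test functions are bounded and uniformly continuous, so $\{\Lambda\}_n\sim_\lambda\kappa$ as well.
\end{proof}

\section{Spectral analysis}\label{sec:spectr}

We return to the matrices \eqref{eq:matrices} and recover the symbols found in \cite[\S4.2--4.3]{MSST}.

\subsection{The blocks of $\mathcal A_n$}

Since $\lsym\ge0$ and $\msym$ is a constant positive definite matrix, \textbf{T2} gives
\begin{equation}\label{eq:coercive}
T_{n+1}(\lsym+\dx\,\msym)\ge\dx\,\lambda_{\min}(\msym)\,I .
\end{equation}
By \eqref{eq:N}, $N_{n+1}$ is then positive definite for large $n$. We append two zero pressure rows and columns, so that both grids have $n+1$ cells. Then
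\begin{equation}\label{eq:blocks}
N_{n+1}\approx T_{n+1}(\lsym),\qquad
[\,\Gamma_n\ \ 0\,]\approx T_{n+1}(\gsym),\qquad
T_n(\esym/c)\oplus0_2\approx T_{n+1}(\esym/c).
\end{equation}
Indeed, the first difference has spectral norm $O(\dx)$, and the other two have a bounded number of nonzero entries, all bounded.

\subsection{The Schur complement}

\begin{proposition}\label{prop:S}
If $\|Z_n\|_F=o(\sqrt n)$, and in particular if $Z_n=0$, then $\{\frac1{\dt}S_n+Z_n\}_n\sim_\lambda\ssym$, where
\[
\ssym(\theta)=\frac1c\esym(\theta)-\frac{5d}{96\mu c}\begin{bmatrix}5&3\\3&5\end{bmatrix}.
\]
\end{proposition}
\begin{proof}
The Schur complement of the padded blocks \eqref{eq:blocks} is $\frac1{\dt}S_n\oplus0_2$, and two extra eigenvalues do not affect a distribution. Corollary \ref{cor:pert} with $\fa=\lsym$, $\fb=\gsym^*$, $\fc=\esym/c$ gives the symbol $\esym/c-\gsym^*\lsym^{-1}\gsym$. Since $(I_2\otimes X)g_0=\frac7{16}g_0$ and $|1-e^{\ii\theta}|^2=2-2\cos\theta$, for $\theta\ne0$ we have
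\[
\gsym^*\lsym^{-1}\gsym=\Big(\frac{3d}{64}\Big)^2\,\frac{70}{27d\mu c}\,\frac{16}7\,g_0^Tg_0=\frac{5d}{96\mu c}\begin{bmatrix}5&3\\3&5\end{bmatrix},
\]
as required.
\end{proof}

\subsection{The coefficient matrix}

\begin{proposition}\label{prop:A}
If $\|Z_n\|_F=o(\sqrt n)$, then
$\{\mathcal A_n+Z_n\}_n\sim_\lambda\mathscr F:=\begin{bmatrix}\lsym&\gsym\\\gsym^*&\esym/c\end{bmatrix}$.
\end{proposition}
\begin{proof}
By \eqref{eq:blocks} and \textbf{T3}, the Hermitian matrix $\mathcal A_n\oplus0_2$ is permutation similar to a matrix $C_{n+1}\approx T_{n+1}(\mathscr F)$. Apply Corollary \ref{cor:pert} in the situation of Remark \ref{rem:tilli}.
\end{proof}

\begin{remark}\label{rem:bc}
The condition on $Z_n$ is the hypothesis of the perturbation theorem invoked for the correction terms in \cite{MSST}. Boundary conditions that change a bounded number of entries of $\mathcal A_n$ by bounded amounts satisfy it in Proposition \ref{prop:A}. If they also keep $\mathcal A_n$ Hermitian and $N_{n+1}$ invertible, the proof of Proposition \ref{prop:S} applies unchanged. For nonsymmetric boundary rows, the bound on the correction induced in the Schur complement remains a hypothesis, as it does in \cite{MSST}.
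\end{remark}

\section{Circulant preconditioning}\label{sec:prec}

Let $\theta_r=2\pi r/n$ and $F_n=n^{-1/2}[e^{-\ii j\theta_r}]_{j,r=0}^{n-1}$. For a continuous $2\pi$-periodic symbol $f$, possibly rectangular, put
\[
\Circ_n(f)=(F_n\otimes I)\diag_{0\le r<n}\big(f(\theta_r)\big)(F_n\otimes I)^*.
\]
This map respects sums, products, adjoints and inverses. If $f$ is a trigonometric polynomial of degree one and $n\ge3$, then $\Circ_n(f)$ and $T_n(f)$ differ only in two corner blocks. The preconditioner of \cite[\S5]{MSST} is
\[
\mathcal C_n=\Circ_n\big(\esym/c-\gsym^*\nsym^{-1}\gsym\big)+\frac1{4n^2}\mathbf 1\mathbf 1^T,
\qquad \nsym=\lsym+\dx\,\msym,
\]
where $\mathbf 1\in\mathbb R^{2n}$ is the column of ones. It is invertible, since its Fourier blocks are negative definite for $r\ne0$, and the block for $r=0$ has eigenvalues $-2d/c$ and $1/(2n)$.

In \cite{MSST} the preconditioned sequence is shown by the GLT algebra to have symbol $1$, and a bounded number of outliers is asserted in the discussion of the expected iteration count. Both facts have a direct proof.

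\begin{proposition}\label{prop:prec}
Let $S_n$ be as in \eqref{eq:matrices}, without boundary corrections, and let $\mathcal X_n=\frac1{\dt}\mathcal C_n^{-1}S_n$. For large $n$ the eigenvalues of $\mathcal X_n$ are real, and all but a bounded number of them lie within $O(\dx)$ of $1$. Moreover, $\mathcal X_n-I$ is the sum of a matrix of rank $o(n)$ and a matrix of spectral norm $O(\dx)$.
\end{proposition}
\begin{proof}
Let $W=-\frac1{\dt}S_n$. It is positive definite, because $\esym\le0$ and $\Gamma_n$ has full column rank. Define $W_0$ in the same way, with $N_{n+1}$ replaced by $N^0=T_{n+1}(\nsym)$. By \eqref{eq:N} and \eqref{eq:coercive}, $(1-\varepsilon)N^0\le N_{n+1}\le(1+\varepsilon)N^0$ with $\varepsilon=O(\dx)$. Therefore
\[
(1-\varepsilon)W\le W_0\le(1+\varepsilon)W .
\]
In the formula for $W_0$, replace $T_n(\esym/c)$, $\Gamma_n$ and $N^0$ by
\[
\Circ_n(\esym/c),\qquad\begin{bmatrix}\Circ_n(\gsym)\\0\end{bmatrix},\qquad\Circ_n(\nsym)\oplus I_4 .
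\]
Each change has bounded rank, and so does the change in the inverse, by the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. The outcome is $-\mathcal C_n$ up to its rank-one term. Thus $-\mathcal C_n-W_0$ is Hermitian of bounded rank. By interlacing, $W^{-1/2}(-\mathcal C_n)W^{-1/2}$ has a bounded number of eigenvalues outside $[1-\varepsilon,1+\varepsilon]$. Its inverse $Y$ is Hermitian and $\mathcal X_n=W^{-1/2}YW^{1/2}$, which proves the first claim.

The eigenvalues of $-\ssym$ stay in a compact subset of $(0,\infty)$. By Proposition \ref{prop:S}, each of $W^{\pm1/2}$ is then a uniformly bounded matrix plus a matrix of rank $o(n)$. Up to a term of bounded rank, $Y-I$ has norm $O(\dx)$. The second claim follows from $\mathcal X_n-I=W^{-1/2}(Y-I)W^{1/2}$.
\end{proof}

\section{Conclusion and perspectives}

The two distribution theorems of \cite{MSST} have been reduced, for arbitrary integrable symbols satisfying their hypotheses, to the signature of a Hermitian block Toeplitz matrix. The reduction is an exact congruence, so no estimate on an inverse or on a product is required. For the constant-width scheme, the same theorem handles the mass matrix and the unequal numbers of cells on the two grids.

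The GLT theory is of course much wider in scope. We have not treated variable cross-sections, nor the eigenvalues of non-Hermitian products, both of which are discussed in remarks of \cite{MSST}. Extending Lemma \ref{lem:norm} to symbols that depend on the position along the pipe is a natural next step, because the rest of the proof of Theorem \ref{th:schur} uses the Toeplitz structure only through that lemma, \textbf{T1} and \textbf{T3}.

\end{document}
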